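\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assump}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\ii}{\mathrm i}
\newcommand{\bv}{\mathbf v}
\newcommand{\fa}{\mathfrak a}
\newcommand{\sd}{\mathsf d}
\newcommand{\sg}{\mathsf g}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\rank}{rank}

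\begin{document}
\title{Spectrum and spike threshold of ultra-high-dimensional sample covariance matrices beyond the Marchenko--Pastur class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We locate the spectrum of a sample covariance matrix assuming only moment bounds on the one-dimensional marginals of the population. The coordinates may be arbitrarily dependent, and neither norms nor quadratic forms need concentrate. The distribution of the largest eigenvalue is given by a variational formula, for every covariance matrix and every polynomial aspect ratio. In the ultra-high-dimensional regime, multiplying the off-diagonal noise entries of the Gram matrix by independent Gaussians leaves every ordered eigenvalue asymptotically unchanged. We also find the spike threshold and the outlier eigenvector projections, which in general are not functions of the population covariance matrix.
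\end{abstract}

\section{Introduction}\label{sec:intro}

Principal component analysis draws conclusions about a population from the eigenvalues and eigenvectors of
\begin{equation}\label{eq:Q}
Q=YY^\top=\sum_{j=1}^n y_jy_j^\top ,
\end{equation}
where $y_1,\dots,y_n\in\R^p$ are independent copies of a vector $y$. When $p$ is at least of the order of $n$, noise alone spreads out the eigenvalues of $Q$. One then needs to know how far they spread, and how strong a signal must be to stand out.

The usual framework is the spiked model \cite{johnstone,bbp}. Seo \cite{seo} recently analyzed it for $p\asymp n^\alpha$, $\alpha>1$, with a general bulk covariance, extending \cite{bkyy,ding}. As in most of this literature, $y$ is assumed there to be a linear image of a vector with i.i.d.\ coordinates, and the answers depend only on the covariance matrix. This assumption excludes mixtures of subpopulations, observations with random scales, and tensor or polynomial features. It also matters. In Example \ref{ex:two} the population is sub-Gaussian, well conditioned and of constant norm, yet a positive fraction of the sample eigenvalues lies above the predicted edge.

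This paper answers the same questions with no model for the dependence between coordinates. We only ask that the moments of each linear form $\langle a,y\rangle$ be controlled by its second moment. Errors are measured against
\begin{equation}\label{eq:scale}
\max\{\sqrt n\,\|\Sigma\|_F,\ n\|\Sigma\|\},\qquad \Sigma=\E yy^\top .
\end{equation}
For Gaussian data with $p\ge n$, this is the order of the width of the nonzero spectrum. For $p\gg n$ it can be far smaller than $\|Q\|$.

\subsection{Related works}

Under marginal assumptions alone, the extreme eigenvalues are known up to constants that depend on the distribution; see \cite[Theorem 5.58]{vershynin} and \cite{tikhomirov,az}. Exact limits have required more. The deformed Marchenko--Pastur law holds when all quadratic forms in $y$ concentrate \cite{bz}. The extreme eigenvalues converge to its edges, in the isotropic case, under tail bounds for all projections \cite{ct}. The strongest recent results assume optimal concentration of quadratic forms. They include local laws \cite{fmpw,mm} and Tracy--Widom limits \cite{cl}. Outside the Marchenko--Pastur class, special structures such as elliptical laws \cite{elkaroui} and Gaussian mixtures \cite{bc} have been treated by conditioning. The universality principle of \cite{bvh} covers sums of independent matrices whose summands are small, which is not the case in \eqref{eq:Q} when $p\gtrsim n$.

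Several of our ingredients have precedents. The self-consistent equation \eqref{eq:sce} is that of an operator-valued compound free Poisson law \cite{speicher}. At negative real spectral parameters it appears in work on random sampling \cite{nllm}. Its ultra-high-dimensional form is a quadratic vector equation \cite{aek}. Our variational formula is analogous to Lehner's \cite{lehner}. High resolvent moments were used to locate spectra in \cite{bbvh,bvh}, and counting eigenvalues across a gap by deformation goes back to \cite{bs}. Parallel analysis by random signs was studied in \cite{hsd}, where the entries of the data matrix are randomized and the noise entries are independent.

\subsection{An overview of main results}

Theorem \ref{thm:top} determines the distribution of the largest eigenvalue of $Q$, up to a shift that is negligible on the scale \eqref{eq:scale}. It is obtained by optimizing
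\[
\frac1{w(y)}+y^\top\big(I-n\,\E[w(y)yy^\top]\big)^{-1}y
\]
over weight functions $w$. The same formula covers the edge of the bulk, outliers due to spikes, and outliers due to atypical observations. Theorem \ref{thm:set} locates the whole spectrum, including its lower edge and inner gaps. Neither theorem restricts the covariance matrix or assumes a regular edge.

Theorem \ref{thm:mult} is specific to ultra-high dimension. It compares the Gram matrix, eigenvalue by eigenvalue, with a matrix whose entries are independent Gaussians given the data. Up to $n$ spikes are allowed. As a consequence, the noise spectrum can be simulated from the sample without any knowledge of the population (Corollary \ref{cor:pa}). Theorem \ref{thm:spike} gives the transition for one spike, together with the eigenvector projections and their weighted sums.

The proofs rest on two observations. First, a quadratic form in an independent resolvent is determined by the behavior of that resolvent in fixed directions, even if the form itself does not concentrate. Second, the high moments of the resolvent approximately solve a linear equation, and the imaginary part of the self-consistent equation shows that this linear equation is stable off the spectrum. This excludes individual stray eigenvalues without a local law at small scales.

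The exponents in Theorems \ref{thm:top}--\ref{thm:mult} are small and have not been optimized. For independent coordinates, the rigidity estimates of \cite{seo} are much more precise. We prove nothing at the Tracy--Widom scale.

\subsubsection*{Organization}
Section \ref{sec:model} gives the assumptions and the self-consistent equation, and Section \ref{sec:results} states the results. Appendix \ref{app:res} proves the resolvent estimates. Appendix \ref{app:proof} deduces the theorems.

\subsubsection*{Notation}
Fixed constants do not depend on $n$, and $n$ is always large. We write $z=E+\ii\eta$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Inequalities between Hermitian matrices are in the sense of quadratic forms. The real and imaginary parts of a complex symmetric matrix are taken entrywise. Eigenvalues $\lambda_k(\cdot)$ are in decreasing order.

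\section{Model}\label{sec:model}

\subsection{Population and assumptions}

We work with the Gram matrix $H=Y^\top Y$, which has the same nonzero eigenvalues as $Q$.

\begin{assump}\label{as:main}
There is a deterministic matrix $\Sigma\ge0$, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Dimensionality.} $p\le n^\alpha$ for a fixed $\alpha\ge1$.
\item \textbf{Marginals.} $\E yy^\top\le\Sigma$, and there are fixed constants $C_q$ with
\[
\|\langle a,y\rangle\|_{L^q}\le C_q\,(a^\top\Sigma a)^{1/2}\qquad(a\in\R^p,\ q\in\mathbb N).
\]
\item \textbf{Scaling.} $n\|\Sigma\|\le1$ and $\sqrt n\,\|\Sigma\|_F\le1$.
\end{enumerate}
\end{assump}

\begin{rem}
Condition (iii) only chooses \eqref{eq:scale} as the unit. Up to a constant, it is the scaling of \cite{seo}. Usually $\Sigma=\E yy^\top$; we allow an inequality so that (ii) survives the truncation $y\mapsto y1_\Omega$. Condition (ii) holds for the model of \cite{seo} and for sub-Gaussian and log-concave vectors. By hypercontractivity, it holds whenever the coordinates of $y$ are polynomials of bounded degree in independent Gaussian or Rademacher variables. It is also preserved by finite mixtures with weights bounded below. No centering is required.
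\end{rem}

\subsection{Asymptotic laws}

For a function $\varphi$ on $\R^p$, set $N_\varphi=n\,\E[\varphi(y)yy^\top]$. The usual scalar Stieltjes transform is replaced by a function $m(y)=m(y,z)$ of the observation, which solves
\begin{equation}\label{eq:sce}
-\frac1{m(y)}=z-y^\top\Pi(z)\,y,\qquad \Pi(z):=(I+N_m)^{-1}.
\end{equation}
Let $\mathcal W$ be the set of measurable $w:\R^p\to[0,\infty)$ with $\|N_w\|<1$. With $1/0=\infty$, define
\begin{equation}\label{eq:F}
F_w(y)=\frac1{w(y)}+y^\top(I-N_w)^{-1}y,\qquad
\mathsf p(E)=\sup_{w\in\mathcal W}\P(F_w(y)\le E),\qquad
\gamma_+=\inf_{w\in\mathcal W}\operatorname{ess\,sup}F_w .
\end{equation}

\begin{lem}\label{lem:exist}
Suppose that Assumption \ref{as:main} holds.
\begin{enumerate}[label=(\roman*)]
\item For $\eta>0$, \eqref{eq:sce} has a unique solution with $\im m\ge\eta|m|^2$. It is analytic in $z$.
\item If $\gamma_+<\infty$, then $\Pi$ and, almost surely, $m(y,\cdot)$ extend analytically to $\re z>\gamma_+$. They are real on $(\gamma_+,\infty)$, where $m<0$.
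\end{enumerate}
\end{lem}

The proof is in Appendix \ref{app:eq}.

\begin{rem}
If $m$ does not depend on $y$, averaging \eqref{eq:sce} gives the deformed Marchenko--Pastur equation. For the non-spiked model of \cite{seo}, one has $n\|\Sigma\|\asymp\sqrt{n/p}$. We therefore call the population ultra-high-dimensional when $n\|\Sigma\|\le n^{-\tau}$ for a fixed $\tau>0$. Expanding $\Pi$ to first order then turns \eqref{eq:sce} into
\[
-1/m(y)\approx z-\|y\|^2+n\,\E_{y'}\big[\langle y,y'\rangle^2m(y')\big],
\]
where $y'$ is an independent copy of $y$. This is the equation of a Wigner-type matrix with variances $\langle y_i,y_j\rangle^2$, and it motivates Theorem \ref{thm:mult}.
\end{rem}

\section{Main results}\label{sec:results}

\begin{defn}
An event holds \emph{with high probability} if its probability is at least $1-n^{-D}$ for each fixed $D$ and all large $n$. We write $\xi\prec\Phi$, or $\xi=O_\prec(\Phi)$, if $|\xi|\le n^\epsilon\Phi$ with high probability for each fixed $\epsilon>0$. All such statements are uniform over populations with the same fixed constants, and over any indices or deterministic parameters involved.
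\end{defn}

\subsection{Eigenvalue locations}

\begin{thm}\label{thm:top}
Suppose that Assumption \ref{as:main} holds, and let $\kappa=n^{-1/1000}$. For each fixed $D$, all large $n$ and all $E\in\R$,
\begin{equation}\label{eq:top}
\mathsf p(E-2\kappa)^n-n^{-D}\ \le\ \P\big(\lambda_1(Q)\le E\big)\ \le\ \mathsf p(E+2\kappa)^n+n^{-D}.
\end{equation}
\end{thm}

Thus, up to a small shift, $\lambda_1(Q)\le E$ is as likely as the event that one well-chosen deterministic weight satisfies $F_w(y_j)\le E$ for every $j$. In this generality $\lambda_1(Q)$ need not concentrate, since one observation can create an outlier. The next theorem says that the mechanisms visible in \eqref{eq:sce} account for all eigenvalues.

\begin{thm}\label{thm:set}
Suppose that Assumption \ref{as:main} holds. Let $\kappa=n^{-1/1000}$, $\eta=\kappa^{22}$, and
\[
\mathcal I(E)=\frac1\eta\max\Big\{\|\im\Pi(E+\ii\eta)\|,\ \max_{j\le n}\im m(y_j,E+\ii\eta)\Big\},\qquad
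\mathcal Z=\{|E|\le n^{\alpha+1}:\mathcal I(E)>\kappa^{-2}\}.
\]
Then, with high probability,
\[
\spec H\ \subset\ \mathcal Z\ \subset\ \spec H+[-4\kappa,4\kappa].
\]
\end{thm}

\begin{example}\label{ex:sphere}
Let $\phi=p/n\ge1$ and $y=(pn)^{-1/4}x$, where $\E xx^\top=I$, $\|x\|^2=p$ almost surely, and Assumption \ref{as:main} holds with $\Sigma=\E yy^\top$. Then \eqref{eq:sce} is solved by the Stieltjes transform of the Marchenko--Pastur law $\nu$ with edges $\phi^{1/2}+\phi^{-1/2}\pm2$. Moreover, $\Pi$ is the scalar $1-\phi^{-1}\int\lambda(\lambda-z)^{-1}\nu(\mathrm d\lambda)$. Hence $\mathcal Z$ contains $\operatorname{supp}\nu$ and lies within $2\kappa$ of it. With high probability, the extreme eigenvalues of $(\langle x_i,x_j\rangle)_{i,j\le n}$ are therefore
\[
(\sqrt p\pm\sqrt n)^2+O(\kappa\sqrt{pn}).
\]
For $n\le p\le n^\alpha$, this shows that the distribution-dependent constant in the bounds $\sqrt p\pm C\sqrt n$ of \cite[Theorem 5.58]{vershynin} can be replaced by $1+o(1)$.
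\end{example}

We turn to the ultra-high-dimensional spiked model. Let $P$ project onto $r$ leading eigenvectors of $\Sigma$. Let $\xi_{ij}=\xi_{ji}$, $i<j$, be independent standard Gaussians, independent of the data. Define
\begin{equation}\label{eq:Hcirc}
H^\circ_{ij}=y_i^\top Py_j+\xi_{ij}\,y_i^\top(I-P)y_j\quad(i\ne j),\qquad H^\circ_{jj}=\|y_j\|^2 .
\end{equation}

\begin{thm}\label{thm:mult}
Suppose that Assumption \ref{as:main} holds, that $0\le r\le n$, and that $n\sigma_{r+1}\le n^{-\tau}$ for a fixed $\tau\in(0,1/2]$. Then
\[
\max_{1\le k\le n}\big|\lambda_k(H)-\lambda_k(H^\circ)\big|\prec n^{-\tau/5000}.
\]
\end{thm}

The conclusion fails for $\tau=0$. Indeed, take isotropic Gaussian data with $p\asymp n$ and $r=0$. Then $H$ follows the Marchenko--Pastur law, while $H^\circ$ follows a shifted semicircle law.

\begin{cor}\label{cor:pa}
Assume in addition that $r\le n^{1-\tau}$. Let $H_0=Y^\top(I-P)Y$ be the Gram matrix of the noise. Let $H^{\rm sim}$ have off-diagonal entries $\xi_{ij}\langle y_i,y_j\rangle$ and diagonal entries $\|y_j\|^2$. Then
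\[
\max_{1\le k\le n}|\lambda_k(H^{\rm sim})-\lambda_k(H_0)|\prec n^{-\tau/5000}.
\]
\end{cor}

The matrix $H^{\rm sim}$ is computed from the sample alone. Suppose that we retain the eigenvalues of $H$ above $\lambda_1(H^{\rm sim})+1/\log n$. With high probability, at most $r$ are retained, because $\lambda_{r+1}(H)\le\lambda_1(H_0)$. They include every eigenvalue that exceeds the noise spectrum by a fixed amount.

\subsection{Outliers and eigenvector projections}

Let $\bv$ be a deterministic unit vector and let $\sd>0$. We add a spike by setting $\widetilde y=(I+\sd\,\bv\bv^\top)^{1/2}y$. Let $(\widetilde\lambda_1,\widetilde{\mathbf u}_1)$ be the leading eigenpair of $\sum_j\widetilde y_j\widetilde y_j^\top$. With $\Pi$ and $\gamma_+$ those of the non-spiked population $y$, put
\[
\theta=n\sd\,\bv^\top\Sigma\bv,\qquad \sg(E)=\sd\,\bv^\top(\Pi(E)-I)\bv\quad(E>\gamma_+).
\]
An unbounded population has $\gamma_+=\infty$. In that case the next theorem is applied to $y1_\Omega$ with $\P(\Omega^c)=o(1/n)$, which changes the sample with probability $o(1)$.

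\begin{thm}\label{thm:spike}
Suppose that Assumption \ref{as:main} holds, that $\gamma_+<\infty$, and that $\theta\le\varpi^{-1}$ for a fixed $\varpi\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item If $\sg(\gamma_++\varpi)\le1$, then $\widetilde\lambda_1\le\gamma_++\varpi+O_\prec(n^{-1/2})$.
\item Otherwise $\sg(\fa)=1$ has a unique solution $\fa>\gamma_++\varpi$, and
\[
\widetilde\lambda_1=\fa+O_\prec(n^{-1/2}),\qquad
\langle\widetilde{\mathbf u}_1,\bv\rangle^2=\frac{1+\sd}{\sd\,\fa\,|\sg'(\fa)|}\big(1+O_\prec(n^{-1/2})\big).
\]
\item In case (ii), let $W$ be deterministic with $0\le W\le I$ and $W\bv=0$. Let $\fa_W$ be the value of $\fa$ for the population $(I-n^{-1/4}W/\fa)^{1/2}y$. Then $\fa_W$ exists, and
\[
\widetilde{\mathbf u}_1^\top W\widetilde{\mathbf u}_1=n^{1/4}(\fa-\fa_W)+O_\prec(n^{-1/4}).
\]
\end{enumerate}
\end{thm}

If $m$ does not depend on $y$ and $\bv$ is an eigenvector of $\E yy^\top$, the formulas in (ii) reduce to those of \cite{seo}. The rates in (ii) and (iii) are the same as there.

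\begin{example}\label{ex:two}
Let $p=2d$ with $d/n\to\infty$. With probability $\pi_1=3/4$, let $y$ be uniform on the sphere of radius $(d/n)^{1/4}$ in the first $d$ coordinates. With probability $\pi_2=1/4$, use the last $d$ coordinates instead. On the $i$th sphere, $m$ is a constant $m_i$ with $-1/m_i=z-\sqrt{d/n}+\pi_im_i+o(1)$. Hence $\gamma_+=\sqrt{d/n}+\sqrt3+o(1)$.

If $\bv$ lies in the $i$th block, then $\sg=-\theta m_i+o(1)$. The critical value of $\theta$ is thus $\sqrt3/2$ in the first block and $(\sqrt3+\sqrt2)/2$ in the second. A Gaussian population with the same covariance has edge $\sqrt{d/n}+\sqrt{5/2}+o(1)$ and critical value $\sqrt{5/8}$ in both blocks.
\end{example}

\appendix
\section{Resolvent estimates}\label{app:res}

The proofs need a larger class of matrices. An observation is now a point of a probability space carrying a vector $x\in\R^p$ and a real number $V$. For a random variable $\varphi$ on this space, $\varphi_j$ is its value at the $j$th of $n$ independent observations. Let $T$ be deterministic, real and symmetric. We assume
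\begin{equation}\label{eq:gen}
\E xx^\top\le I,\qquad\|\langle a,x\rangle\|_{L^q}\le C_q\|a\|,\qquad\|T\|\le4,\qquad\|T\|_F\le4\sqrt n,
\end{equation}
and define
\[
H_{ij}=n^{-1}x_i^\top Tx_j\quad(i\neq j),\qquad H_{jj}=V_j,\qquad X=(x_1,\dots,x_n),\qquad\hat x=n^{-1/2}Tx .
\]
Section \ref{sec:model} is the case $T=n\Sigma$, $x=\Sigma^{-1/2}y$ (with the pseudo-inverse) and $V=\|y\|^2$. The estimates of this appendix are uniform in $p$, in $V$ and in $E$.

The variables to which we apply $\prec$ in this appendix have polynomially bounded moments. For deterministic $\Phi\ge n^{-C}$, the relation $\xi\prec\Phi$ is then equivalent to $\|\xi\|_{L^q}\le C_{q,\epsilon}n^\epsilon\Phi$ for all $q$ and $\epsilon$. In particular, it passes to conditional expectations. For a deterministic matrix $B$ and a variable with $|\varphi|\le n^2$, we have
\begin{equation}\label{eq:basic}
\begin{gathered}
\|Bx\|\prec\|B\|_F,\qquad x^\top Bx\prec\|B\|_1,\\
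\|\E[\varphi xx^\top]\|\prec\E|\varphi|+n^{-10},\qquad\|BX\|\prec\|B\|_F+\sqrt n\|B\| .
\end{gathered}
\end{equation}
The first two bounds follow from the singular value decomposition and Minkowski's inequality. The third follows by truncating the linear forms at $n^\epsilon$. The fourth follows from Rudelson's inequality \cite{rudelson,oliveira}, in the form
\[
\big\|\,\|BX\|\,\big\|_{L^q}\le C\sqrt n\,\|B\|+C_q'\sqrt{\log n}\,\big\|\max\nolimits_j\|Bx_j\|\big\|_{L^q}.
\]
No factor $\log p$ appears, since the symmetrized sum acts on the span of $n$ vectors. In particular, $\|\hat x\|\prec1$ and $\|TX\|\prec\sqrt n$. By Rosenthal's inequality, $\|X^\top a\|^2\le2n$ with high probability for each deterministic unit vector $a$.

\subsection{The self-consistent equation}\label{app:eq}

Whenever the inverse exists, put
\[
S_\varphi=\E[\varphi xx^\top],\qquad A_\varphi=(I+S_\varphi T)^{-1},\qquad M_\varphi=A_\varphi S_\varphi,\qquad\zeta_\varphi=\hat x^\top M_\varphi\hat x .
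\]
The matrix $M_\varphi$ is symmetric, and
\begin{equation}\label{eq:alg}
A_\varphi=I-M_\varphi T,\quad TA_\varphi=A_\varphi^\top T,\quad
M_\varphi-M_{\varphi'}=A_\varphi S_{\varphi-\varphi'}A_{\varphi'}^\top,\quad
\im M_\varphi=A_\varphi S_{\im\varphi}A_\varphi^* .
\end{equation}
If $M'_\varphi$ is formed with $T'$ in place of $T$, then
\begin{equation}\label{eq:changeT}
M_\varphi'-M_\varphi=M'_\varphi(T-T')M_\varphi .
\end{equation}
In the setting of Section \ref{sec:model}, $N_\varphi=T^{1/2}S_\varphi T^{1/2}$, and
\begin{equation}\label{eq:N}
(I+N_\varphi)^{-1}=I-T^{1/2}M_\varphi T^{1/2},\qquad A_\varphi=I-S_\varphi T^{1/2}(I+N_\varphi)^{-1}T^{1/2}.
\end{equation}
Thus \eqref{eq:sce} is a special case of
\begin{equation}\label{eq:gsce}
1/m=V-z-\zeta_m .
\end{equation}

Let $\mathcal D_\eta=\{m:\im m\ge\eta|m|^2\}$. Its elements take values in a disc of diameter $1/\eta$. For $m\in\mathcal D_\eta$, the Cauchy--Schwarz inequality gives $\eta\|S_mb\|^2\le\im(b^*S_mb)$ for all $b\in\C^p$. Suppose that $u=S_m(a-Tu)$. Taking $b=a-Tu$ gives $\eta\|u\|^2\le\im(a^*u)$. The case $a=0$ shows that $A_m$ exists. The general case shows that
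\begin{equation}\label{eq:ward}
\im M_m\ge\eta M_m^*M_m,\qquad\|M_m\|\le1/\eta,\qquad\|A_m\|\le1+4/\eta .
\end{equation}
A nonvanishing $m\in\mathcal D_\eta$ is called an \emph{$\varepsilon$-solution} if its residual $e=V-z-\zeta_m-1/m$ satisfies $e\prec\varepsilon$.

\begin{lem}[Stability]\label{lem:stab}
Equation \eqref{eq:gsce} has a unique solution $m\in\mathcal D_\eta$, and it is analytic in $z$. If $\eta\in[n^{-1},1]$, $\varepsilon\ge n^{-1}$, and $m'$ is an $\varepsilon$-solution, then
\[
\|M_m-M_{m'}\|+|1/m-1/m'|\prec\varepsilon\eta^{-6}.
\]
\end{lem}

\begin{proof}
Define $m^{(0)}=0$ and $m^{(k+1)}=(V-z-\zeta_{m^{(k)}})^{-1}$. By \eqref{eq:ward}, the iterates lie in $\mathcal D_\eta$ and are analytic in $z$. By \eqref{eq:alg}, for $\eta\ge1$,
\[
\|S_{m^{(k+1)}}-S_{m^{(k)}}\|\le C\eta^{-2}\|S_{m^{(k)}}-S_{m^{(k-1)}}\| .
\]
So $S_{m^{(k)}}$ converges for large $\eta$. By Vitali's theorem, it converges on the whole upper half-plane. Hence $m^{(k)}$ converges to an analytic solution.

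Now let $m'\in\mathcal D_\eta$ have residual $e$. The kernel $K_m(x,x')=n^{-1/2}x^\top TA_mx'$ is symmetric. Let $\E'$ denote expectation over an independent observation $x'$. By \eqref{eq:alg},
\[
\frac{m'-m}{mm'}=\E'\big[K_mK_{m'}\,(m'-m)(x')\big]+e,\qquad
s:=\im\zeta_m=\E'\big[|K_m|^2\im m(x')\big].
\]
The same formula holds for $s':=\im\zeta_{m'}$. Take absolute values in the first identity, multiply by $(\im m\,\im m')^{1/2}\le1/\eta$, and integrate. Symmetry of the kernels and the Cauchy--Schwarz inequality give
\[
\E\Big[|m'-m|\sqrt{(\eta+s)(\eta+s'+\im e)}\Big]\le\E\big[|m'-m|\sqrt{ss'}\big]+\eta^{-1}\E|e| .
\]
The square root on the left is always at least $\eta$. Where $|e|\le\eta/2$, it is at least $\eta/2+\sqrt{ss'}$. Since $|m'-m|\le1/\eta$ and $\sqrt{ss'}\le\|\hat x\|^2/\eta$, we obtain
\[
\tfrac\eta2\,\E|m'-m|\le\eta^{-1}\E|e|+2\eta^{-3}\E\big[\|\hat x\|^2|e|\big].
\]
For $e=0$ this proves uniqueness. For an $\varepsilon$-solution it gives $\E|m'-m|\prec\varepsilon\eta^{-4}$. The claim now follows from \eqref{eq:basic}, \eqref{eq:alg} and \eqref{eq:ward}.
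\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exist}]
Part (i) is contained in Lemma \ref{lem:stab}. For (ii), suppose that $F_w\le\gamma$ almost surely, and let $s=\re z-\gamma>0$. Put $w_s=(s+1/w)^{-1}$. If $|m^{(k)}|\le w$, then $\re(I+N_{m^{(k)}})\ge I-N_w>0$. We have $\re(J^{-1})\le(\re J)^{-1}$ whenever $\re J>0$, so
\[
\re(-1/m^{(k+1)})\ge\re z-y^\top(I-N_w)^{-1}y\ge s+1/w .
\]
By induction, all the iterates exist on the half-plane $\re z>\gamma$ and satisfy $|m^{(k)}|\le w_s\le1/s$.

Next, $w\ge w_s+sw_s^2$. Also $N_{w_s^2}\ge N_{w_s}^2$, by the Cauchy--Schwarz inequality and $n\|\Sigma\|\le1$. Hence $\|N_{w_s}\|+s\|N_{w_s}\|^2\le1$, which gives $\|N_{w_s}\|\le1-\min(s,1)/4$. It follows that $\|(I+N_{m^{(k)}})^{-1}\|\le4/\min(s,1)$.

Vitali's theorem extends the convergence of the iterates to $\re z>\gamma$. The limit is real and negative on the real axis. Letting $\gamma\downarrow\gamma_+$ proves (ii). For later use, \eqref{eq:N} and Cauchy's estimate also give
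\begin{equation}\label{eq:outside}
|m|\le s^{-1},\qquad|\im m|\le4|\eta|s^{-2},\qquad\|A_m\|\le C(1+s^{-2}),\qquad\text{where }s=\re z-\gamma_+>0 .
\end{equation}
\end{proof}

\subsection{The anisotropic law}

Let $G=(H-z)^{-1}$. Let $G^{(j)}$ be the resolvent of the minor without row and column $j$, padded with zeros to size $n\times n$. Let $\mathbf e_j$ be the $j$th coordinate vector, and set
\[
\cG=\tfrac1nXGX^\top,\qquad\cG^{(j)}=\tfrac1nXG^{(j)}X^\top,\qquad h_j=\tfrac1nX^\top Tx_j,\qquad\mathbf r_j=\mathbf e_j-G^{(j)}h_j .
\]
Write $g_j=G_{jj}$ and $Z_j=h_j^\top G^{(j)}h_j=\hat x_j^\top\cG^{(j)}\hat x_j$. The matrix $G^{(j)}X^\top$ does not depend on the $j$th observation. The Schur complement formula gives
\begin{equation}\label{eq:schur}
g_j(V_j-z-Z_j)=1,\qquad G\mathbf e_j=g_j\mathbf r_j,\qquad G-G^{(j)}=g_j\mathbf r_j\mathbf r_j^\top .
\end{equation}
Since $X\mathbf r_j=(I-\cG^{(j)}T)x_j$, we also have
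\begin{equation}\label{eq:dyson}
\cG=\frac1n\sum_jg_j\,x_jx_j^\top(I-T\cG^{(j)}).
\end{equation}

\begin{lem}[Anisotropic law]\label{lem:law}
Let $\eta\in[n^{-1},1]$, let $m$ be an $\varepsilon$-solution, and let $a,b$ be deterministic unit vectors. Then
\[
|a^\top(\cG-M_m)b|+|a^\top(\cG^{(j)}-M_m)b|+|1/g_j-1/m_j|\prec\Psi:=\varepsilon\eta^{-6}+n^{-1/2}\eta^{-13}.
\]
In particular, $g_j-m_j\prec\eta^{-2}\Psi$.
\end{lem}

\begin{proof}
By \eqref{eq:basic}, $\|T\cG^{(j)}a\|\prec\eta^{-1}$. By independence, $x_j^\top(I-T\cG^{(j)})a\prec\eta^{-1}$. Then \eqref{eq:schur} gives $a^\top(\cG-\cG^{(j)})b\prec n^{-1}\eta^{-3}$. This bounds the increments of the Doob martingale of $a^\top\cG b$. Burkholder's inequality yields
\[
|a^\top(\cG-\E\cG)b|+|a^\top(\cG^{(j)}-\E\cG)b|\prec n^{-1/2}\eta^{-3}.
\]
Condition on the $j$th observation and use the second bound in the direction $\hat x_j$. This gives
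\[
1/g_j-1/m_j'\prec n^{-1/2}\eta^{-3},\qquad\text{where } m':=\big(V-z-\hat x^\top(\E\cG)\hat x\big)^{-1}\in\mathcal D_\eta .
\]
Hence $g_j-m'_j\prec n^{-1/2}\eta^{-5}$. Insert this in \eqref{eq:dyson}, test against $a$ and $b$, and take expectations. Since the bounds are uniform in $a$ and $b$,
\[
\|\E\cG-S_{m'}(I-T\,\E\cG)\|\prec n^{-1/2}\eta^{-6}.
\]
Multiplying by $A_{m'}$ gives $\|\E\cG-M_{m'}\|\prec n^{-1/2}\eta^{-7}$. So $m'$ is an $n^{-1/2}\eta^{-7}$-solution. Lemma \ref{lem:stab} compares both $m'$ and $m$ with the exact solution, which completes the proof.
\end{proof}

\subsection{A criterion for gaps}

Lemma \ref{lem:law} is too coarse to detect a single eigenvalue with a delocalized eigenvector. The next lemma excludes such eigenvalues. It is the main step of the paper.

\begin{lem}[Gap criterion]\label{lem:gap}
Fix $c\in(0,10^{-3}]$, and put $\kappa=n^{-c}$, $\Gamma=\kappa^{-2}$ and $\eta=\kappa^{22}=\Gamma^{-11}$. Suppose that there is an $\eta^9$-solution $m$ at $z=E+\ii\eta$ with
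\begin{equation}\label{eq:gaphyp}
m\prec\Gamma,\qquad\|A_m\|\prec\Gamma,\qquad\E\im m\prec\eta\Gamma^2 .
\end{equation}
Then $\|G(z)\|\prec\Gamma^{10}$. In particular, $H$ has no eigenvalue in $[E-\eta,E+\eta]$ with high probability.
\end{lem}

\begin{proof}
In Lemma \ref{lem:law} we have $\Psi\le2\eta^3$. Hence $g_j-m_j\prec\eta$ and $g_j\prec\Gamma$. Write $A=A_m$, and define
\[
\varrho=\eta^{-1}\im m,\qquad\psi=1+\hat x^\top AS_\varrho A^*\hat x,\qquad L=\tfrac1nTS_\varrho TA=\tfrac1nTS_\varrho A^\top T .
\]
By \eqref{eq:basic} and \eqref{eq:gaphyp}, $\|S_\varrho\|\prec\Gamma^2$ and $\psi\prec\Gamma^4$. The imaginary part of the equation for $m$, together with \eqref{eq:alg}, gives
\begin{equation}\label{eq:dual}
\varrho=|m|^2\big(\psi+O_\prec(\eta^8)\big),\qquad x^\top A^*Lx=\psi-1,\qquad L(I+S_mT)=\tfrac1nTS_\varrho T .
\end{equation}

\emph{Step 1: the induction.} Let $t_k=n^{-1}\|G^k\|_F^2$ and $t_k^{(j)}=n^{-1}\|(G^{(j)})^k\|_F^2$. Let $\mathcal H(k,R)$ be the statement
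\[
t_k+t_k^{(j)}\prec R^2\qquad\text{and}\qquad\|G^k\mathbf e_j\|\prec\Gamma R .
\]
We shall prove $\mathcal H(k,R_k)$ for each fixed $k$, where $R_k=\Gamma^{10k-9}$. This suffices, because $\|G\|^{2k}\le nt_k$ and $k$ is arbitrary.

Put $\widetilde h_j=X^\top Lx_j$ and $\widetilde Z_j=h_j^\top G^{(j)}\widetilde h_j=x_j^\top T\cG^{(j)}Lx_j$. Apply \eqref{eq:basic} conditionally on the other observations. Whenever $t_k^{(j)}\prec R^2$, we get
\begin{equation}\label{eq:hbound}
\|(G^{(j)})^kh_j\|\prec R,\qquad\|(G^{(j)})^k\widetilde h_j\|\prec\Gamma^3R .
\end{equation}

For $k=1$, the identity $\im G=\eta GG^*$ and Hoeffding's inequality give
\[
t_1=\frac1{n\eta}\sum_j\im g_j=\E\varrho+O_\prec(1)\prec\Gamma^2 .
\]
By interlacing, $|t_1-t_1^{(j)}|\le C/(n\eta^2)$. Finally, $\|G\mathbf e_j\|=|g_j|\|\mathbf r_j\|\prec\Gamma^2$ by \eqref{eq:hbound}. This proves $\mathcal H(1,R_1)$.

Now let $k\ge2$. Assume $\mathcal H(i,R_i)$ for all $i<k$, and $\mathcal H(k,\Phi)$ for some $\Phi\ge R_k$. The latter holds trivially for $\Phi=\eta^{-k}$. We shall show that $\Phi$ can be replaced by $\max(R_k,\Gamma^{-1/2}\Phi)$. A bounded number of repetitions then gives $\mathcal H(k,R_k)$.

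\emph{Step 2: removing one observation.} By \eqref{eq:schur} and a telescoping sum,
\[
G^k-(G^{(j)})^k=\sum_{l=1}^k(G^l\mathbf e_j)\big((G^{(j)})^{k-l}\mathbf r_j\big)^\top .
\]
The terms $l=1$ and $l=k$ have Frobenius norm $O_\prec(\Gamma R_1\Phi)$. The others have Frobenius norm $O_\prec(\Gamma R_lR_{k+1-l})=O_\prec(\Gamma^2R_k)$. So the sum is $O_\prec(\Gamma^2\Phi)$ in Frobenius norm. Writing $|G|^2=GG^*$, we deduce that
\begin{equation}\label{eq:minor}
n^{-1}\big\||G|^{2k}-|G^{(j)}|^{2k}\big\|_1\prec n^{-1/2}\Gamma^2\Phi^2 .
\end{equation}

\emph{Step 3: divided differences.} Let $z_1=\dots=z_k=z$ and $z_{k+1}=\dots=z_{2k}=\bar z$. For an analytic function $f$ on $\C\setminus\R$, let $f[a,b]$ be its divided difference at $z_a,\dots,z_b$. Put $f^\sharp=f[1,2k]$. We have $G[a,b]=G(z_a)\cdots G(z_b)$, so
\[
G^\sharp=|G|^{2k},\qquad g_j^\sharp=\|G^k\mathbf e_j\|^2,\qquad t_k=\frac1n\sum_jg_j^\sharp .
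\]
The Leibniz rule for divided differences reads
\begin{equation}\label{eq:leibniz}
(f_1f_2)^\sharp=f_1(z)f_2^\sharp+f_1^\sharp f_2(\bar z)+\sum_{l=2}^{2k-1}f_1[1,l]\,f_2[l,2k].
\end{equation}
We apply it to \eqref{eq:schur} and \eqref{eq:dyson}. The quantities $m$, $\varrho$, $\psi$ and $L$ remain frozen at their values at $z$.

To bound the sum in \eqref{eq:leibniz}, split each product of $i\ge2$ resolvents into $\lfloor i/2\rfloor$ and $\lceil i/2\rceil$ factors, and use the Cauchy--Schwarz inequality. Each term produces four positive indices with sum $2k+1$. They are at most $k$, and at most one of them equals $k$. The product of the corresponding numbers $R_i$ is $\Gamma^{20k-26}=\Gamma^{-8}R_k^2$. Replacing $R_k$ by $\Phi$ where necessary, we obtain, for $2\le l\le2k-1$,
\begin{equation}\label{eq:middle}
|g_j[1,l]|\,\big(1+|Z_j[l,2k]|\big)\prec\Gamma^{-6}\Phi^2,\qquad g_j[1,l]\,\widetilde Z_j[l,2k]\prec\Gamma^{-3}\Phi^2 .
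\end{equation}
In the same way, $g_j^\sharp\prec\Gamma^2\Phi^2$, $Z_j^\sharp\prec\Phi^2$ and $\widetilde Z_j^\sharp\prec\Gamma^3\Phi^2$.

The first identity in \eqref{eq:schur} now gives
\begin{equation}\label{eq:first}
g_j^\sharp=|g_j|^2Z_j^\sharp+O_\prec(\Gamma^{-5}\Phi^2).
\end{equation}
Multiply by $\psi_j$, and use $g_j-m_j\prec\eta$ and \eqref{eq:dual}. This gives
\begin{equation}\label{eq:one}
\psi_jg_j^\sharp=\varrho_jZ_j^\sharp+O_\prec(\Gamma^{-1}\Phi^2).
\end{equation}

Next, \eqref{eq:dyson} says that $\tr L\cG=n^{-1}\sum_jg_j(x_j^\top Lx_j-\widetilde Z_j)$. Apply Lemma \ref{lem:law} conditionally on $x_j$, in the directions $Tx_j$ and $Lx_j$. The product of their norms is $O_\prec(\Gamma^3)$. Since $I-T\overline{M_m}=A^*$, we get
\[
x_j^\top Lx_j-\widetilde Z_j(\bar z)=x_j^\top A^*Lx_j+O_\prec(\Gamma^3\eta)=\psi_j-1+O_\prec(\Gamma^3\eta).
\]
Thus \eqref{eq:leibniz} and \eqref{eq:middle} give
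\begin{equation}\label{eq:two}
\tr L\cG^\sharp=\frac1n\sum_j(\psi_j-1)g_j^\sharp-\frac1n\sum_jm_j\widetilde Z_j^\sharp+O_\prec(\Gamma^{-1}\Phi^2).
\end{equation}

\emph{Step 4: cancellation.} Since $\|X^\top LX\|\prec\Gamma^3$, the bound \eqref{eq:minor} shows that
\[
\tr L\cG^\sharp-\tr L\cG^{(j)\sharp}\prec n^{-1/2}\Gamma^5\Phi^2 .
\]
Average \eqref{eq:one} over $j$ and combine it with \eqref{eq:two}. The weights $\psi_j$ cancel, leaving
\begin{equation}\label{eq:centered}
t_k=\frac1n\sum_j\chi_j+O_\prec(\Gamma^{-1}\Phi^2),\qquad
\chi_j:=\varrho_jZ_j^\sharp-m_j\widetilde Z_j^\sharp-\tr L\cG^{(j)\sharp}\prec\Gamma^6\Phi^2 .
\end{equation}
Let $\E_j$ be the expectation over the $j$th observation. The last identity in \eqref{eq:dual} gives
\[
\E_j\chi_j=\tr\Big[\big(\tfrac1nTS_\varrho T-LS_mT-L\big)\cG^{(j)\sharp}\Big]=0 .
\]

Fix an integer $q\ge2$ and put $\delta_j=t_k-t_k^{(j)}$. Since $t_k^{(j)}$ does not depend on the $j$th observation,
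\[
|\E[\chi_jt_k^{q-1}]|=\big|\E\big[\chi_j\big(t_k^{q-1}-(t_k-\delta_j)^{q-1}\big)\big]\big|
\le2^q\sum_{l=1}^{q-1}\E\big[|\chi_j||\delta_j|^lt_k^{q-1-l}\big].
\]
By \eqref{eq:minor} and $n^{-1/2}\le\Gamma^{-10}$, we have $\chi_j\delta_j^l\prec(\Phi^2/\Gamma)^{l+1}$. Multiply \eqref{eq:centered} by $t_k^{q-1}$ and take expectations. H\"older's inequality gives, for each $\epsilon>0$,
\[
\E t_k^q\le C_{q,\epsilon}\,n^\epsilon\sum_{l=1}^q(\Phi^2/\Gamma)^l\,(\E t_k^q)^{1-l/q}.
\]
Hence $t_k\prec\Phi^2/\Gamma$. The same bound holds for $t_k^{(j)}$ by \eqref{eq:minor}. Then \eqref{eq:hbound} and \eqref{eq:first} give $\|G^k\mathbf e_j\|^2\prec\Gamma\Phi^2$. This is the improvement required in Step 1.
\end{proof}

\section{Proof of the main results}\label{app:proof}

We return to $T=n\Sigma$, so that $0\le T\le I$. With high probability, the spectra of $H$ and $H^\circ$ lie in $[-n^{\alpha+1},n^{\alpha+1}]$. A union bound therefore extends statements about one energy $E$ to polynomially fine grids covering these spectra. Throughout, $\eta=\kappa^{22}$ and $\Gamma=\kappa^{-2}$. Unless stated otherwise, $m$ is the exact solution and $M=M_m$.

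\subsection{Proof of Theorem \ref{thm:top}}

\textbf{Lower bound.} Let $w\in\mathcal W$ and $\Omega=\{F_w\le E-2\kappa\}$. We may assume that $\P(\Omega)>0$, so that $E-2\kappa>0$. Replace $y$ by $y1_\Omega$, and set $w(0)=(E-2\kappa)^{-1}$. This can only decrease $N_w$, so the truncated population has $\gamma_+\le E-2\kappa$.

By \eqref{eq:outside}, its solution satisfies \eqref{eq:gaphyp} at every energy above $E-\kappa$. Apply Lemma \ref{lem:gap} on a grid of mesh $\eta$. With high probability, the truncated matrix has no eigenvalue above $E$. It equals $H$ when all observations lie in $\Omega$, which has probability $\P(\Omega)^n$. Taking the supremum over $w$ proves the lower bound.

\medskip\noindent\textbf{Upper bound.} We may assume that $\Xi=\{\lambda_1(Q)\le E\}$ has probability at least $n^{-D}$. Let $z=E+\kappa+\ii\eta$. On $\Xi$, the spectral theorem gives
\[
\|G\|\le\kappa^{-1},\qquad\|\im G\|\le\eta\kappa^{-2},\qquad-\re G\ge\kappa\,GG^* .
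\]
The last inequality implies $\re(-1/g_j)\ge\kappa$. For each pair of deterministic directions, $\Xi$ meets the high probability event of Lemma \ref{lem:law}. Since $M$ is deterministic, we conclude that
\begin{equation}\label{eq:Mbounds}
\|M\|\le3\kappa^{-1},\qquad\|\im M\|\le3\eta\kappa^{-2},\qquad\re M\le\eta I .
\end{equation}

Let $\Omega=\{\re(-1/m)\ge\kappa/2,\ \|\hat x\|^2\le\kappa^{-1}\}$. By Lemma \ref{lem:law},
\begin{equation}\label{eq:XiOmega}
\P(\Xi)\le\P(\Omega)^n+n^{-D-1}.
\end{equation}
In particular, $\P(\Omega^c)\le n^{-1/2}$. Define $w=1/\re(-1/m)$ on $\Omega$ and $w=0$ elsewhere. On $\Omega$,
\[
|m+w|=|m|\,w\,(\eta+\im\zeta_m)\le C\eta\kappa^{-5}.
\]
So $\|S_m+S_w\|\prec\eta\kappa^{-5}$ by \eqref{eq:basic}. Since $\|A_m\|\le4/\kappa$, the inverse $A_{-w}$ exists and has norm at most $8/\kappa$. By \eqref{eq:alg}, $\|M_{-w}-M\|\prec\eta\kappa^{-7}$.

Now \eqref{eq:N} and \eqref{eq:Mbounds} show that $(I-N_w)^{-1}>0$. Thus $w\in\mathcal W$. On $\Omega$, \eqref{eq:gsce} gives
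\[
F_w=1/w+V-\zeta_{-w}=E+\kappa+\re\zeta_m-\zeta_{-w}\le E+2\kappa .
\]
Hence $\P(\Omega)\le\mathsf p(E+2\kappa)$, and \eqref{eq:XiOmega} completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:set}}

By \eqref{eq:ward} and Cauchy's estimate, $\mathcal I$ is $C\eta^{-3}$-Lipschitz. Using a grid of mesh $1/n$, it suffices to show the following for each $E$, with high probability:
\begin{enumerate}[label=(\alph*)]
\item if $\mathcal I(E)\ge\kappa^{-2}/2$, then $\operatorname{dist}(E,\spec H)\le3\kappa$;
\item if $\mathcal I(E)\le2\kappa^{-2}$, then $\operatorname{dist}(E,\spec H)>\eta$.
\end{enumerate}

For (a), let $a$ be a deterministic leading unit eigenvector of $-\im\Pi=T^{1/2}(\im M)T^{1/2}$. Use Lemma \ref{lem:law} and $\im G=\eta GG^*$. Either $\|GY^\top a\|^2\ge\kappa^{-2}/4$, or $\|G\mathbf e_j\|^2\ge\kappa^{-2}/4$ for some $j$. Since $\|Y^\top a\|^2\le2$ with high probability, both cases give $\|G\|\ge1/(3\kappa)$.

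For (b), we may assume the deterministic bound $\|\im\Pi\|\le2\eta\kappa^{-2}$. Then \eqref{eq:ward} gives $\|MT^{1/2}\|\le\sqrt2/\kappa$, so $\|A_m\|\le C/\kappa$. Let $\Omega=\{\im m\le2\eta\kappa^{-2}\}$, and note that $|m|\le\sqrt2/\kappa$ on $\Omega$. The hypothesis of (b) places all observations in $\Omega$. If $\P(\Omega^c)>n^{-1/2}$, this has probability at most $e^{-\sqrt n}$.

Otherwise, replace $(x,V,m)$ by $(0,\,E-1,\,(-1-\ii\eta)^{-1})$ on $\Omega^c$. This changes $S_m$ by $O_\prec(n^{-1/2}\eta^{-1})$. By \eqref{eq:alg} and \eqref{eq:ward}, it changes $M_m$ and $A_m$ by $O_\prec(n^{-1/2}\eta^{-3})$. The modified $m$ is thus an $\eta^9$-solution of the modified model, and it satisfies \eqref{eq:gaphyp}. Lemma \ref{lem:gap} applies to the modified matrix, which equals $H$ under the hypothesis of (b).\qed

\subsection{Proof of Theorem \ref{thm:mult} and Corollary \ref{cor:pa}}

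Here $\kappa=n^{-\tau/5000}$. We first join $H$ to $H^\circ$ by a path of models with nearly the same self-consistent equation. We then compare eigenvalue counts near each energy, treating high and low spectral density separately.

\medskip\noindent\textbf{Step 1: the path.} Write $T=T_0+T_1$ with $T_1=TP$. Then $\|T_0\|\le n^{-\tau}$ and $\|T_1\|_1\le n$. Give each observation an independent uniform vector $\omega\in\{\pm1\}^\ell$. For $\vartheta\in[0,\pi/2]$, consider the model with the same $V$, with vector $(x,x\otimes\omega)$, and with matrix
\[
(T_1+\cos\vartheta\,T_0)\ \oplus\ (\ell^{-1/2}\sin\vartheta\;T_0\otimes I_\ell).
\]
By Khintchine's inequality, it satisfies \eqref{eq:gen} uniformly in $\ell$. Call the resulting random matrix $H^\vartheta$. Then $H^0=H$, and $H^{\pi/2}$ is \eqref{eq:Hcirc} with $\xi_{ij}=\ell^{-1/2}\langle\omega_i,\omega_j\rangle$. For fixed $n$, these multipliers converge jointly to independent Gaussians as $\ell\to\infty$. It therefore suffices to prove the theorem for $H^{\pi/2}$, uniformly in $\ell$. From now on $H^\circ=H^{\pi/2}$.

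Take any $\eta'\in[n^{-1},1]$ and any $\varphi\in\mathcal D_{\eta'}$ that does not depend on $\omega$. In the enlarged model, $S_\varphi$ becomes $S_\varphi\oplus(S_\varphi\otimes I)$. By \eqref{eq:changeT}, $M_\varphi$ becomes $M_\varphi\oplus(S_\varphi\otimes I)$, up to an error of norm $Cn^{-\tau}\eta'^{-2}$. Using $\|\omega\|^2=\ell$ and $S_\varphi-M_\varphi=S_\varphi TM_\varphi$, we get
\begin{align*}
\zeta_\varphi^\vartheta-\zeta_\varphi={}&\frac1nx^\top\Big[(\cos\vartheta-1)(T_1M_\varphi T_0+T_0M_\varphi T_1)+\sin^2\!\vartheta\;T_0S_\varphi TM_\varphi T_0\Big]x\\
&+O_\prec(n^{-\tau}\eta'^{-2}).
\end{align*}
The trace norm of the bracket is at most $C\eta'^{-2}\|T_0\|(\|T_1\|_1+\|T\|_F\|T_0\|_F)$. Hence, by \eqref{eq:basic},
\begin{equation}\label{eq:path}
\zeta_\varphi^\vartheta-\zeta_\varphi\prec n^{-\tau}\eta'^{-2},\qquad
\|A^\vartheta_\varphi\|\le1+\|A_\varphi\|+Cn^{-\tau}\eta'^{-2}.
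\end{equation}
All of this remains true if we add to $T_1$ a real symmetric matrix of norm at most $1$ and rank at most $n$.

Let $\cN(E)$ and $\cN^\circ(E)$ count the eigenvalues of $H$ and $H^\circ$ above $E$. Fix $\epsilon>0$ and put $\kappa'=n^\epsilon\kappa$. We shall show that, for each $E$, with high probability,
\begin{equation}\label{eq:count}
\cN(E+\kappa')\le\cN^\circ(E-\kappa'),\qquad\cN^\circ(E+\kappa')\le\cN(E-\kappa').
\end{equation}
Applied on a grid of mesh $\kappa$, this proves the theorem. Set
\[
\beta=n^{-1}\,\E\,\#\{k:|\lambda_k(H)-E|\le\kappa\}.
\]

\noindent\textbf{Step 2: the case $\beta\ge\eta^{13}$.} Let $\eta'=\eta^{14}$, so that $n^{-\tau}\le\eta'^{16}$. By \eqref{eq:path} and Lemma \ref{lem:law}, we have $1/G_{jj}-1/G^\circ_{jj}\prec\eta'^3$ on the line $\im z=\eta'$. A grid argument makes this simultaneous for $|\re z|\le n^{\alpha+2}$. Along this line, the integrals of $|G_{jj}|^2$ and $|G_{jj}^\circ|^2$ are at most $\pi/\eta'$.

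Smooth the two empirical spectral distributions by the Cauchy kernel of width $\eta'$. The preceding bounds show that the smoothed distributions differ by at most $\eta'$ in total variation, with high probability. The kernel has mass at most $C\eta'/\kappa$ outside $[-\kappa/2,\kappa/2]$. Therefore
\[
\cN^\circ(E+2\kappa)\le\cN(E+\kappa)+Cn\eta'/\kappa,\qquad
\cN^\circ(E-3\kappa)\ge\cN(E-2\kappa)-Cn\eta'/\kappa .
\]

Changing one observation changes the number of eigenvalues of $H$ in an interval by at most $2$. By the bounded differences inequality, with high probability,
\[
\cN(E-2\kappa)-\cN(E+\kappa)\ge n\eta^{13}/2\gg n\eta'/\kappa .
\]
These three inequalities imply \eqref{eq:count}.

\medskip\noindent\textbf{Step 3: the case $\beta<\eta^{13}$.} We open a gap at $E$ by a small perturbation that works along the entire path. Let $z=E+\ii\eta$. Let $G_{\rm near}$ be the part of $G$ that comes from eigenvalues within $\kappa$ of $E$. Then
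\[
\E\|G_{\rm near}\|_1\le n\eta^{12},\qquad\|G-G_{\rm near}\|\le\kappa^{-1},\qquad\|\im(G-G_{\rm near})\|\le\eta\kappa^{-2}.
\]
Lemma \ref{lem:law} gives $g_j-m_j\prec\eta^{12}$. Hence
\begin{equation}\label{eq:low}
\E\im m\prec\eta\kappa^{-2},\qquad\P(|m|>2/\kappa)\prec\eta^{12},\qquad\|S_m\|\prec\kappa^{-1}.
\end{equation}

Put $J=I+N_m$. By \eqref{eq:basic} and \eqref{eq:low}, $\|\im J\|\le\kappa/16$. Let $P_0$ be the spectral projection of $\re J$ onto $[-\kappa/8,\kappa/8]$. We claim that
\begin{equation}\label{eq:rank}
\rank P_0\prec n\eta^{11}.
\end{equation}
To see this, let $M_{\rm near}=n^{-1}\E[XG_{\rm near}X^\top]$. By Lemma \ref{lem:law} and \eqref{eq:basic},
\[
\|M-M_{\rm near}\|\le2/\kappa,\qquad\|M_{\rm near}\|\le1/\eta,\qquad\|TM_{\rm near}T\|_1\prec n\eta^{12}.
\]
The matrix $B=T^{1/2}M_{\rm near}T^{1/2}$ thus satisfies $\|B\|_F^2=\tr(TM_{\rm near}TM_{\rm near}^*)\prec n\eta^{11}$. By \eqref{eq:N}, $\|J^{-1}+B\|\le3/\kappa$. On the other hand, $\|JP_0\|\le\kappa/4$, so at least $\rank P_0$ singular values of $J^{-1}$ are at least $4/\kappa$. The same number of singular values of $B$ must then be at least $1$. This proves \eqref{eq:rank}.

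Let $\Omega=\{|m|>2/\kappa\}$, and define
\[
T'=T^{1/2}(I+\tfrac\kappa4P_0)^{-1}T^{1/2},\qquad V'=V+\kappa1_\Omega,\qquad1/m'=1/m+\kappa1_\Omega .
\]
Then $m'\in\mathcal D_\eta$ and $|m'|\le2/\kappa$. By \eqref{eq:low}, $\E|m'-m|\prec\eta^{11}$, so $\E\im m'\prec\eta\kappa^{-2}$. By \eqref{eq:rank}, $\|T'-T\|_1\prec n\eta^{11}$.

By \eqref{eq:alg}, passing from $m$ to $m'$ changes $\zeta$ by $O_\prec(\eta^9)$. By \eqref{eq:changeT}, passing from $T$ to $T'$ changes $TMT$ by $O_\prec(n\eta^9)$ in trace norm, and so changes $\zeta$ by $O_\prec(\eta^9)$. Thus $m'$ is an $\eta^9$-solution for $(T',V')$.

The matrix $\re J+\frac\kappa4P_0$ has no eigenvalue in $(-\kappa/8,\kappa/8)$. The Woodbury identity and \eqref{eq:low} therefore give
\[
\|(I+S_mT')^{-1}\|=\big\|I-S_mT^{1/2}(J+\tfrac\kappa4P_0)^{-1}T^{1/2}\big\|\prec\kappa^{-2}=\Gamma .
\]
Replacing $m$ by $m'$ changes this inverse by $O_\prec(\eta^9)$. So $m'$ satisfies \eqref{eq:gaphyp}.

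Let $\widehat H^\vartheta$ be the path of Step 1, with $T_1+T'-T$ and $V'$ in place of $T_1$ and $V$. By \eqref{eq:path}, the same $m'$ meets the hypotheses of Lemma \ref{lem:gap} for every $\vartheta$. The path has Lipschitz constant $O_\prec(\sqrt n)$, so we may apply the lemma on a grid of mesh $1/n$ in $\vartheta$. With high probability, no eigenvalue crosses $E$ along the path. Hence $\widehat H^0$ and $\widehat H^{\pi/2}$ have equally many eigenvalues above $E$.

Finally, $0\le T-T'\le\frac\kappa4T^{1/2}P_0T^{1/2}$, and $\|P_0T^{1/2}X\|\prec\sqrt n$ by \eqref{eq:basic} and \eqref{eq:rank}. Together with $|V'-V|\le\kappa$, this gives $\|\widehat H^\vartheta-H^\vartheta\|\prec\kappa$. Weyl's inequality yields \eqref{eq:count}.\qed

\begin{proof}[Proof of Corollary \ref{cor:pa}]
Apply Theorem \ref{thm:mult} with $r=0$ to the population $(I-P)y$. This compares $H_0$ with a matrix $H_0^\circ$. The diagonal entries of $H^{\rm sim}-H_0^\circ$ are $\|Py_j\|^2\prec r/n$. Given the data, its entries above the diagonal are independent centered Gaussians with standard deviations $|y_i^\top Py_j|\prec\sqrt r/n$. Its norm is therefore $O_\prec(\sqrt{r/n})=O_\prec(n^{-\tau/2})$, and Weyl's inequality applies.
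\end{proof}

\subsection{Proof of Theorem \ref{thm:spike}}

Put $a=\sqrt\sd\,T^{1/2}\bv$ and $u=n^{-1/2}X^\top a$. The spiked Gram matrix is $\widetilde H=H+uu^\top$. We have $\|a\|^2=\theta$ and $\sg=-a^\top Ma$. On $(\gamma_+,\infty)$, the function $\sg$ is nonnegative, and it tends to zero at infinity by \eqref{eq:outside}. Letting $\im z\downarrow0$ in \eqref{eq:ward} gives
\begin{equation}\label{eq:slope}
-\sg'\ge\|Ma\|^2\ge\varpi\,\sg^2 .
\end{equation}

By Theorem \ref{thm:top}, $\lambda_1(H)\le\gamma_++\varpi/8$ with high probability. On this event, $\Delta(z)=u^\top G(z)u+\sg(z)$ is analytic for $\re z\ge\gamma_++\varpi/4$. With high probability it is bounded there by a fixed constant.

Take $E\ge\gamma_++\varpi$. On the circle $|z-E|=\varpi/2$, Lemma \ref{lem:law} and a grid argument give $\Delta\prec n^{-1/2}|\im z|^{-13}$ simultaneously. For $|\im z|<1/n$ this bound is trivial. On the same circle, $|(z-E)^2-\varpi^2/4|=\varpi|\im z|$. Apply the maximum principle to $((z-E)^2-\varpi^2/4)^{13}\Delta(z)$, followed by Cauchy's estimate. This gives
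\begin{equation}\label{eq:Delta}
\sup_{|z-E|\le\varpi/4}\big(|\Delta(z)|+|\Delta'(z)|\big)\prec n^{-1/2}.
\end{equation}

For real $\lambda>\lambda_1(H)$, we have $\widetilde\lambda_1>\lambda$ if and only if $-u^\top G(\lambda)u>1$. Hence \eqref{eq:slope} and \eqref{eq:Delta} prove (i), the existence and uniqueness of $\fa$, and the estimate for $\widetilde\lambda_1$ in (ii).

The leading unit eigenvector $\mathbf q$ of $\widetilde H$ is proportional to $G(\widetilde\lambda_1)u$. Since $u^\top G(\widetilde\lambda_1)u=-1$,
\[
\langle\mathbf q,u\rangle^{-2}=u^\top G(\widetilde\lambda_1)^2u=|\sg'(\fa)|+O_\prec(n^{-1/2}).
\]
Here $|\sg'(\fa)|\ge\varpi$ by \eqref{eq:slope}. Let $\widetilde Y=(\widetilde y_1,\dots,\widetilde y_n)$. Then $\widetilde{\mathbf u}_1=\widetilde\lambda_1^{-1/2}\widetilde Y\mathbf q$, and so
\[
\langle\widetilde{\mathbf u}_1,\bv\rangle^2=\frac{1+\sd}{\sd\,\widetilde\lambda_1}\langle\mathbf q,u\rangle^2 .
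\]
Since $\fa\ge\varpi$, this proves (ii).

For (iii), we perturb the population, as is done for weighted projections in \cite{seo}. Put $s=n^{-1/4}$. The population $(I-sW/\fa)^{1/2}y$ satisfies Assumption \ref{as:main} and has the same $\theta$. It is a contraction of $y$, so \eqref{eq:F} shows that its edge is at most $\gamma_+$. Its spiked Gram matrix is $\widetilde H-sB$, where $B=\fa^{-1}\widetilde Y^\top W\widetilde Y$.

With high probability, $\|B\|\le2$ and $\widetilde\lambda_1-\lambda_2(\widetilde H)\ge\varpi/2$. First-order perturbation theory then gives
\begin{equation}\label{eq:pert}
\lambda_1(\widetilde H-sB)=\widetilde\lambda_1-s\,\frac{\widetilde\lambda_1}\fa\,\widetilde{\mathbf u}_1^\top W\widetilde{\mathbf u}_1+O(s^2).
\end{equation}
Apply parts (i) and (ii) to the new population, with $\varpi/2$ in place of $\varpi$. By \eqref{eq:pert}, case (i) cannot occur. Thus $\fa_W$ exists, and the left side of \eqref{eq:pert} is $\fa_W+O_\prec(n^{-1/2})$. Solving \eqref{eq:pert} for $\widetilde{\mathbf u}_1^\top W\widetilde{\mathbf u}_1$ proves (iii).\qed

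\end{document}
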